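# Density and Atoms of the Limit of Stochastic Approximation inside a Set of Fixed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distribution of the fixed point selected by stochastic approximation with steps $bn^{-\kappa}$, $1/2<\kappa\le1$, for a nonexpansive operator whose fixed point set $N$ has finite positive dimension. The errors are independent, centered and nondegenerate. In a finite-dimensional space they need only have bounded variances and may be discrete; in an infinite-dimensional Hilbert space they are Gaussian. We prove that every subset of $N$ of positive Lebesgue measure contains the limit with positive probability. For weakly sub-contractive operators of order $\nu>1$, the limit distribution is equivalent to Lebesgue measure on the relative interior of $N$ whenever $\kappa\le(\nu+1)/(2\nu)$. This bound is sharp for the class: beyond it, the limit can have atoms at any prescribed countable set of relative interior points, even for a projected gradient method on a convex function with Lipschitz gradient.

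**Keywords:** Stochastic Approximation Algorithm; Nonexpansive Operators; Weakly Sub-Contractive Operators; Fixed Points; Limit Distribution; Absolute Continuity; Coupling

## 1. Introduction

This paper deals with the following question: if the equation

$$x=Tx \tag{1.1}$$

has many solutions, how is the solution found by stochastic approximation distributed among them?

Here $H$ is a real separable Hilbert space, $G\subseteq H$ is closed and convex, and $T:G\to H$ is nonexpansive. Its fixed point set $N$ is closed and convex. We assume throughout that the affine hull $\operatorname{aff}N$ has dimension $m$, where $1\le m<\infty$. We write $\lambda$ for Lebesgue measure on $\operatorname{aff}N$, $\operatorname{ri}N$ for the relative interior of $N$, and $d(x)$ for the distance from $x$ to $N$.

Alber, Chidume and Li [1] studied the algorithm

$$x_{n+1}=Pr_G\big(x_n-\alpha_n(Fx_n+\xi_n)\big),\qquad F=I-T,\quad x_1\in G, \tag{1.2}$$

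where $Pr_G$ is the metric projection and the errors $\xi_n$ are independent, with

$$E[\xi_n]=0,\qquad E\big[\|\xi_n\|^2\big]\le C_1. \tag{1.3}$$

We fix $x_1$ and take

$$\alpha_n=bn^{-\kappa},\qquad b>0,\quad \tfrac12<\kappa\le1. \tag{1.4}$$

By [1, Theorem 5.3], under these conditions $x_n$ converges weakly, almost surely (a.s.), to a random point $\tilde x\in N$. We denote the distribution of $\tilde x$ by $\pi$.

**Definition 1.1.** The errors are *nondegenerate* if one of the following conditions holds:

**(A)** $\dim H<\infty$, and $E|(\xi_n,e)|\ge c_0>0$ for all $n$ and all unit vectors $e$;

**(B)** the $\xi_n$ have a common Gaussian distribution with injective covariance operator.

For identically distributed errors in finite dimension, (A) just says that the covariance matrix is nonsingular. Independent random signs in each coordinate are an example.

**Definition 1.2.** The mapping $T$ is *weakly sub-contractive of order* $\nu\ge1$ if on each bounded subset of $G$, for some $c>0$,

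$$(Fx,\,x-Pr_Nx)\ge c\,d(x)^{2\nu}. \tag{1.5}$$

This adapts Definition 3.5 of [1], with $\psi(t)=ct^\nu$, to nonunique fixed points.

For nondegenerate errors we obtain three results.

1) For every $T$ as above, $\pi(A)>0$ for every Borel set $A\subseteq N$ with $\lambda(A)>0$ (Theorem 4.1).

2) If $T$ is weakly sub-contractive of order $\nu$, and

$$\kappa\le\frac{\nu+1}{2\nu},\qquad \kappa<1, \tag{1.6}$$

then $\pi$ and $\lambda$ have the same null sets in $\operatorname{ri}N$ (Theorem 4.3).

3) For each $\nu>1$ there is a mapping of order $\nu$ in $\mathbb R^{m+1}$ for which the atoms of $\pi$ are dense in $N$ whenever $\kappa>(\nu+1)/(2\nu)$ (Theorem 5.1).

The threshold compares two scales. The total effect of the errors after time $n$ is measured by

$$\sigma_n=\Big(\sum_{k\ge n}\alpha_k^2\Big)^{1/2}\asymp n^{1/2-\kappa}.$$

Near a point of $\operatorname{ri}N$, the operator can still move the iterate along $N$ by a distance of order $d(x_n)^2$. We show that a singular part can form there only if $d(x_n)^2/\sigma_n\to\infty$ (Theorem 4.2).

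Work on stochastic fixed point iterations has concentrated on convergence and its rate; see [2-5]. The closest results on the location of the limit that we know are one-dimensional. Pemantle [6] and Karatapanis [7] studied convergence to an equilibrium that attracts from one side, as an endpoint of $N$ does. The threshold in [7] is $\nu/(2\nu-1)$ in our notation, and the same value separates the two rate regimes in [1, Corollary 4.6]. We do not study mass on the relative boundary. For $\nu>1$ the interior threshold (1.6) is strictly larger, and it has no counterpart in dimension one (Remark 4.5).

Absence of atoms is known for certain urn limits [8]. Densities have been obtained for finite-time stochastic gradient iterates [9] and for small-noise limits of invariant measures [10]. We know of no earlier result of the type 1)-3) for the limit of (1.2).

Several tools are borrowed. The comparison of the drift with the remaining variance comes from [6,7]. Section 3 adapts coupling by change of measure [11] and asymptotic coupling [12] to errors without a density. The use of a ball of fixed points to control the iterates is classical for Fejér monotone sequences [13, Chapter 5].

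## 2. Auxiliary Inequalities

The first lemma is a standard estimate of Chung's type [14]; compare [1, Section 4].

**Lemma 2.1.** *Let $\kappa<1$, $\nu\ge1$, $c>0$, and let nonnegative numbers $\mu_n$ satisfy, for large $n$,*

$$\mu_{n+1}\le\mu_n-c\alpha_n\mu_n^\nu+C_1\alpha_n^2 .$$

*If $\kappa\le(\nu+1)/(2\nu)$, then $\mu_n=O(\sigma_n)$.*

**Proof.** Put $\gamma=\kappa-1/2$. Then $\gamma\nu\le1/2<\kappa$ and $\kappa+\gamma(\nu-1)\le1$. Let $s_n=Kn^{-\gamma}$ and $\eta_n=c\nu\alpha_ns_n^{\nu-1}$. We can choose $K$ so that $2/n\le\eta_n\le1$ for large $n$.

Since $t^\nu\ge\nu s_n^{\nu-1}(t-s_n)$ for $t\ge0$, and $\alpha_n^2/\eta_n=O(n^{-\gamma})$, we have

$$\mu_{n+1}\le(1-\eta_n)\mu_n+C\eta_nn^{-\gamma}.$$

If $\mu_n\le Ln^{-\gamma}$ with $L\ge2C$, then $\mu_{n+1}\le Ln^{-\gamma}(1-1/n)\le L(n+1)^{-\gamma}$. Induction completes the proof. $\square$

From now on $B(z,r)$ denotes a closed ball **in $\operatorname{aff}N$**, the sets $A$ and $S$ are Borel, and $\delta=25^{-m}/8$.

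**Lemma 2.2.** *Let $\Phi:B(z,r)\to\operatorname{aff}N$ be a random mapping with Lipschitz constant at most $2$. Suppose that $E\|\Phi(y)-y\|\le\delta r$ for each $y$. Then for every $A$,*

$$\int_{B(z,r)}P(\Phi(y)\in A)\,d\lambda(y)\ge2^{-m-1}\lambda\big(A\cap B(z,r/2)\big).$$

**Proof.** The ball has an $r/12$-net with at most $25^m$ points. By Markov's inequality, with probability at least $1/2$ every point of the net is moved by at most $r/4$. On this event $\|\Phi(y)-y\|\le r/2$ on the whole ball.

For $w\in B(z,r/2)$, the mapping $y\mapsto w+y-\Phi(y)$ then sends $B(z,r)$ into itself. By Brouwer's theorem, $w$ is a value of $\Phi$. The Lipschitz bound therefore gives

$$\lambda\big(A\cap B(z,r/2)\big)\le2^m\lambda\big(\Phi^{-1}(A)\big)$$

on this event. Take expectations and apply Fubini's theorem. $\square$

## 3. Dependence of the Limit on the Initial Point

Fix $n_0$ with $\alpha_{n_0}\le1/2$. All times below are at least $n_0$. The mappings $Q_k=I-\alpha_kF$ are then nonexpansive and fix every point of $N$.

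Let $X_n(x)$ be the weak limit of (1.2) started from $x$ at time $n$, and put $\pi_n(x,A)=P(X_n(x)\in A)$. The distance between two trajectories driven by the same errors does not increase. Hence convergence for a countable dense set of initial points implies convergence for all of them, and $X_n:G\to N$ is a.s. nonexpansive. By the Markov property,

$$P(\tilde x\in A\mid x_1,\dots,x_n)=\pi_n(x_n,A). \tag{3.1}$$

For $q\in N$ we have $E\|x_{k+1}-q\|^2\le E\|x_k-q\|^2+C_1\alpha_k^2$. Weak lower semicontinuity of the norm and Fatou's lemma give

$$E\|X_n(q)-q\|\le\sqrt{C_1}\,\sigma_n,\qquad q\in N. \tag{3.2}$$

Under condition (A), we now couple two trajectories $x_k$ and $x_k'$ started from $x$ and $x'$ at time $n$. The first is driven by $\xi_k$ and the second by modified errors $\xi_k'$. Fix deterministic numbers $\beta_k\in[0,1]$ and put

$$r_k=\|x_k'-x_k\|,\qquad D_k=Q_kx_k'-Q_kx_k,\qquad e_k=D_k/\|D_k\|.$$

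If $D_k=0$, let $e_k$ be a fixed unit vector. Take an independent copy $\hat\xi_k$ of $\xi_k$ and an independent coin with success probability $\beta_k$. Set $\xi'_k=\hat\xi_k$ if the coin succeeds and $(\hat\xi_k,e_k)>(\xi_k,e_k)$. Otherwise set $\xi_k'=\xi_k$.

Let $E_k$ and $P_k$ denote conditioning on everything drawn before step $k$. Symmetry and Jensen's inequality give

$$E_k(\xi_k'-\xi_k,e_k)=\frac{\beta_k}2E_k|(\hat\xi_k-\xi_k,e_k)|\ge\frac{c_0\beta_k}2,\qquad E_k\|\xi_k'-\xi_k\|^2\le2C_1\beta_k. \tag{3.3}$$

With respect to the law of $\xi_k$, the conditional law of $\xi_k'$ has density

$$z\mapsto1+\beta_k\big[P_k\big((\xi_k-z,e_k)<0\big)-P_k\big((\xi_k-z,e_k)>0\big)\big],$$

which lies in $[1-\beta_k,1+\beta_k]$. These bounds persist if we condition only on $\xi_n',\dots,\xi_{k-1}'$, and such a density has second moment at most $1+\beta_k^2$. Thus the joint densities form a martingale with second moments at most $\exp\sum\beta_k^2$.

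If this sum is finite, the law of $(\xi_k')_{k\ge n}$ is absolutely continuous with respect to that of $(\xi_k)_{k\ge n}$. In particular $x'_k$ converges a.s., and the Cauchy-Schwarz inequality gives

$$P\big(\lim x_k'\in A\big)\le\exp\Big(\frac12\sum_{k\ge n}\beta_k^2\Big)\,\pi_n(x',A)^{1/2}. \tag{3.4}$$

**Lemma 3.1.** *Assume (A), and let $\beta_k=\beta$ for $l\le k<l'$. On the event $r_l\le\frac{c_0\beta}{2}\sum_{k=l}^{l'-1}\alpha_k$, we have*

$$E_l\big[r_{l'}^2\big]\le2C_1\beta\sigma_l^2 .$$

**Proof.** Put $a_k=c_0\beta\alpha_k/2$, $\rho_k=\sum_{j=k}^{l'-1}a_j$ and $w_k=(r_k-\rho_k)_+$. Then $w_l=0$ and $w_{l'}=r_{l'}$.

Let $s=(\|D_k\|-\rho_{k+1})_+$. We have $\|D_k-se_k\|\le\rho_{k+1}$ and $r_{k+1}\le\|D_k-\alpha_k(\xi_k'-\xi_k)\|$. Therefore

$$w_{k+1}\le\|se_k-\alpha_k(\xi_k'-\xi_k)\|.$$

By (3.3),

$$E_k\big[w_{k+1}^2\big]\le s^2-2sa_k+2C_1\beta\alpha_k^2.$$

Finally, $s^2-2sa_k\le(s-a_k)_+^2\le w_k^2$, because $\|D_k\|\le r_k$. Summation over $k$ proves the lemma. $\square$

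**Theorem 3.2.** *Assume (A), and let $x,x'\in G$.*

*i) For each $M>0$ there is a constant $C_M$, depending only on $M,b,\kappa,c_0,C_1$, such that $\|x-x'\|\le M\sigma_n$ implies*

$$\pi_n(x,A)\le C_M\big(\pi_n(x',A)^{1/2}+n^{-1/2}\big)\quad\text{for all }A. \tag{3.5}$$

*ii) The measures $\pi_n(x,\cdot)$, $\pi_n(x',\cdot)$ and $\pi$ have the same null sets, whatever the distance between $x$ and $x'$.*

**Proof.** i) Put $n_j=2^jn$. On the block $n_j\le k<n_{j+1}$ take

$$\beta_k=\beta^{(j)}=\Gamma\,2^{-j/4}n_j^{-1/2},$$

where $\Gamma\ge1$ is to be chosen. Then $\sum\beta_k^2\le4\Gamma^2$. By (1.4),

$$t_j:=\frac{c_0\beta^{(j)}}2\sum_{k=n_j}^{n_{j+1}-1}\alpha_k\asymp\Gamma\,2^{-j/4}\sigma_{n_j},$$

with constants independent of $\Gamma,n,j$. Choose $\Gamma=\Gamma(M)$ so that $t_0\ge M\sigma_n$. We may assume $n\ge\Gamma^2$, since otherwise (3.5) holds with $C_M=\Gamma$. Thus $\beta_k\le1$.

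Lemma 3.1 and Chebyshev's inequality yield

$$P\big(r_{n_j}\le t_j,\ r_{n_{j+1}}>t_{j+1}\big)\le\frac{2C_1\beta^{(j)}\sigma_{n_j}^2}{t_{j+1}^2}\le C\,2^{-j/4}n^{-1/2}.$$

So, outside an event of probability $O(n^{-1/2})$, we have $r_{n_j}\le t_j$ for all $j$. Since $t_j\to0$, the two limits then coincide. Now (3.4) gives (3.5).

ii) Suppose that $\pi_n(x',A)=0$. Choose an integer $K\ge2$ with $\frac12c_0b\ln K\ge\|x-x'\|$. For $l\ge n$, use the coupling with $\beta_k=1$ on $l\le k<Kl$ and $\beta_k=0$ elsewhere. We have $r_l\le\|x-x'\|$ and $\sum_{k=l}^{Kl-1}\alpha_k\ge b\ln K$. By Lemma 3.1,

$$E\big[r_{Kl}^2\big]\le C\sigma_{Kl}^2,$$

with $C$ independent of $l$.

The law of $x'_{Kl}$ is absolutely continuous with respect to that of the unmodified iterate. Hence $\pi_{Kl}(x_{Kl}',A)=0$ a.s. Applying (3.5) on the event $r_{Kl}\le M\sigma_{Kl}$, we obtain

$$\pi_n(x,A)=E\big[\pi_{Kl}(x_{Kl},A)\big]\le CM^{-2}+C_M(Kl)^{-1/2}.$$

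Let $l\to\infty$ and then $M\to\infty$. This gives $\pi_n(x,A)=0$. The assertion about $\pi$ follows from (3.1). $\square$

The next lemma lets us treat both kinds of errors together. Let $V$ be the linear subspace parallel to $\operatorname{aff}N$.

**Lemma 3.3.** *Let the errors be nondegenerate. For each $n$ and $0<\varepsilon\le1$ there is a random mapping $Y:G\times V\to N$ with the following properties:*

*a) $\|Y(x,u)-Y(x',u')\|\le\|x-x'\|+2\|u-u'\|$;*

*b) if $q,\,q+u\in N$, then $E\|Y(q,u)-q-u\|\le\sqrt{C_1}\sigma_n+\varepsilon\|u\|$;*

*c) if $\pi_n(x,A)=0$, then $P(Y(x,u)\in A)=0$;*

*d) if $\|u\|\le M\sigma_n$, then*

$$P(Y(x,u)\in A)\le C_{M,\varepsilon}\big(\pi_n(x,A)^{1/2}+n^{-1/2}\big),$$

*where $C_{M,\varepsilon}$ does not depend on $n,x,u,A$.*

**Proof.** Under (A), put $Y(x,u)=X_n(Pr_G(x+u))$ and use (3.2) and Theorem 3.2.

Under (B), the Cameron-Martin space of the errors is dense in $H$. Denote its norm by $|\cdot|_*$. Since $\dim V<\infty$, there is a linear mapping $J$ from $V$ into this space with $\|Ju-u\|\le\varepsilon\|u\|$. Start (1.2) from $x$ at time $n$, with $\xi_k$ replaced by $\xi_k-\alpha_k\sigma_n^{-2}Ju$.

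By the Cameron-Martin theorem [15], the law of the shifted error sequence has a density with respect to the original law. This density has second moment $\exp(|Ju|_*^2/\sigma_n^2)$. Thus the weak limit $Y(x,u)\in N$ exists a.s., and c) and d) hold. The bound a) holds for every finite iterate, because $\|J\|\le2$ and $\sum_{k\ge n}\alpha_k^2\sigma_n^{-2}=1$. Hence $Y$ is defined simultaneously for all $(x,u)$ and satisfies a).

For b), start from $q$ and put $q_k=q+(1-\sigma_k^2/\sigma_n^2)u\in N$. The numbers $s_k=(E\|x_k-q_k\|^2)^{1/2}$ satisfy $s_n=0$ and

$$s_{k+1}\le(s_k^2+C_1\alpha_k^2)^{1/2}+\varepsilon\|u\|\alpha_k^2\sigma_n^{-2}.$$

By induction,

$$s_k\le\Big(C_1\sum_{j=n}^{k-1}\alpha_j^2\Big)^{1/2}+\varepsilon\|u\|\sigma_n^{-2}\sum_{j=n}^{k-1}\alpha_j^2.$$

Passing to the limit as in (3.2) gives b). $\square$

## 4. Absolute Continuity of the Limit Distribution

**Theorem 4.1.** *Let $T$ be nonexpansive and the errors nondegenerate. If $A\subseteq N$ and $\lambda(A)>0$, then $\pi(A)>0$.*

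**Proof.** The relative boundary of $N$ is $\lambda$-null. Hence there is a ball $B(z,r)\subseteq N$ with $\lambda(A\cap B(z,r/2))>0$. Choose $n>n_0$ such that

$$\sqrt{C_1}\sigma_n\le\delta r/3,\qquad P\big(d(x_n)<\delta r/3\big)>0.$$

Under (A) this is possible because $d(x_n)\to0$ a.s. Under (B) it is possible because $\xi_{n-1}$ has full support.

Let $x\in G$ with $d(x)<\delta r/3$, and put $p=Pr_Nx$. Apply Lemma 3.3 with $\varepsilon(\|z-p\|+r)\le\delta r/3$, and define $\Phi(y)=Y(x,y-p)$ on $B(z,r)$. By a) and b),

$$E\|\Phi(y)-y\|\le d(x)+E\|Y(p,y-p)-y\|\le\delta r.$$

Lemma 2.2 gives a point $y$ with $P(\Phi(y)\in A)>0$. By c), $\pi_n(x,A)>0$. The result now follows from (3.1). $\square$

**Theorem 4.2.** *Let $T$ be nonexpansive and the errors nondegenerate. If $S\subseteq\operatorname{ri}N$ and $\lambda(S)=0$, then*

$$d(x_n)^2/\sigma_n\to\infty\qquad\text{a.s. on the event }\{\tilde x\in S\}.$$

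**Proof.** Fix $K,\rho>0$. We first show that there is $c>0$ such that, for all large $n$ and all $x\in G$,

$$d(x)^2\le K\sigma_n,\quad B(Pr_Nx,2\rho)\subseteq N\quad\Longrightarrow\quad\pi_n(x,N\setminus S)\ge c. \tag{4.1}$$

Put

$$\varepsilon=\frac{\delta}{4m},\qquad M=\frac{4m}{\delta}\Big(\frac K\rho+\sqrt{C_1}\Big),\qquad r=M\sigma_n,$$

and let $n$ be so large that $r\le\rho$. Let $x$ satisfy the hypotheses in (4.1), and let $p=Pr_Nx$. Since $p\in\operatorname{ri}N$, the vector $x-p$ is orthogonal to $V$. Define $\Phi(y)=Y(x,y-p)$ on $B(p,r)$.

Fix $y\in B(p,r)$ and a unit vector $e\in V$. Put $u=y-p$ and $q=p+\rho e$. Then $q,\,q+u\in N$, and

$$\|q-x\|=\sqrt{\rho^2+d(x)^2}\le\rho+\frac{d(x)^2}{2\rho}.$$

By Lemma 3.3 a),

$$\rho+(y-\Phi(y),e)=(q+u-Y(x,u),e)\le\|q+u-Y(q,u)\|+\|q-x\|.$$

The terms $\rho$ cancel, and b) gives

$$E\big[(y-\Phi(y),e)_+\big]\le\frac{K\sigma_n}{2\rho}+\sqrt{C_1}\sigma_n+\varepsilon r\le\frac{\delta r}{2m}.$$

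Sum this over an orthonormal basis of $V$ and the opposite vectors. Since $y-\Phi(y)\in V$, we get $E\|\Phi(y)-y\|\le\delta r$.

By Lemma 2.2 with $A=N\setminus S$, some $y\in B(p,r)$ satisfies $P(\Phi(y)\in N\setminus S)\ge2^{-2m-1}$. Property d) then yields

$$2^{-2m-1}\le C_{M,\varepsilon}\big(\pi_n(x,N\setminus S)^{1/2}+n^{-1/2}\big),$$

which proves (4.1).

By (3.1) and Lévy's zero-one law, $\pi_n(x_n,N\setminus S)\to0$ a.s. on $\{\tilde x\in S\}$. Also $Pr_Nx_n\to\tilde x$ in norm, because $Pr_N=Pr_N\circ Pr_{\operatorname{aff}N}$ and $m<\infty$. Thus, for almost every outcome with $\tilde x\in S$, there is $\rho>0$ with $B(Pr_Nx_n,2\rho)\subseteq N$ for all large $n$. By (4.1), for each $K$ the inequality $d(x_n)^2\le K\sigma_n$ can then hold only finitely often. $\square$

**Theorem 4.3.** *Let $T$ be nonexpansive and weakly sub-contractive of order $\nu\ge1$. Assume that the errors are nondegenerate and (1.6) holds. Then the restriction of $\pi$ to $\operatorname{ri}N$ has a density with respect to $\lambda$, and this density is positive almost everywhere on $N$.*

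**Proof.** The inequality $\|Tx-Pr_Nx\|\le\|x-Pr_Nx\|$ is equivalent to

$$\|Fx\|^2\le2(Fx,x-Pr_Nx). \tag{4.2}$$

Since $d(x_{n+1})\le\|x_{n+1}-Pr_Nx_n\|$ and $\alpha_n\le1/2$, it follows that

$$E\big[d(x_{n+1})^2\mid x_1,\dots,x_n\big]\le d(x_n)^2-\alpha_n(Fx_n,x_n-Pr_Nx_n)+C_1\alpha_n^2 .$$

Fix $R>0$. Let $I_n$ be the indicator of $\{\max_{k\le n}\|x_k\|\le R\}$, and put $\mu_n=E[I_nd(x_n)^2]$. By (1.5), Jensen's inequality and $I_{n+1}\le I_n$, the sequence $\mu_n$ satisfies the hypothesis of Lemma 2.1. Hence $\mu_n=O(\sigma_n)$.

By Fatou's lemma, $\liminf d(x_n)^2/\sigma_n<\infty$ a.s. on $\{\sup_k\|x_k\|\le R\}$. Since $R$ is arbitrary and $\{x_n\}$ is a.s. bounded, this holds a.s. Theorem 4.2 now shows that $\pi(S)=0$ for each $\lambda$-null set $S\subseteq\operatorname{ri}N$. Positivity of the density follows from Theorem 4.1. $\square$

**Corollary 4.4.** *Let $G=H$, let (A) hold, and let $T$ be nonexpansive and piecewise affine with finitely many polyhedral pieces. Then the conclusion of Theorem 4.3 holds for all $1/2<\kappa<1$.*

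**Proof.** By Robinson's theorem [16], there is $L$ such that $d(x)\le L\|Fx\|$ whenever $\|Fx\|$ is small enough. Such a bound therefore holds on every bounded set. By (4.2), $T$ has order $\nu=1$. $\square$

**Remark 4.5.** If $m=\dim H$ and $\tilde x\in\operatorname{ri}N$, then $d(x_n)=0$ for large $n$. By Theorems 4.1 and 4.2, the conclusion of Theorem 4.3 then holds without (1.5) and (1.6). A singular part inside $N$ thus requires $\dim H\ge m+1\ge2$.

## 5. Atoms of the Limit Distribution

We now show that one extra dimension suffices and that the exponent in (1.6) cannot be increased.

**Theorem 5.1.** *Let $K\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\{\tau_j\}$ be a nonempty, at most countable set of interior points of $K$. Put $G=K\times[-1,1]$.*

*i) For each $\nu>1$ there is a convex function $f$ on $G$ such that $T=I-\nabla f$ is nonexpansive and weakly sub-contractive of order $\nu$, $N=K\times\{0\}$, and*

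$$P\big(\tilde x=(\tau_j,0)\big)>0\qquad\text{for all }j \tag{5.1}$$

*whenever $(\nu+1)/(2\nu)<\kappa\le1$. This holds for every $b>0$, every $x_1\in G$, and all errors satisfying (1.3) and (A).*

*ii) If weak sub-contractivity of finite order is not required, a single $f$ has the remaining properties for all $1/2<\kappa\le1$.*

**Proof.** *Step 1: construction.* In case i) put $q=2\nu$, $\varphi(s)=|s|^q$ and $\chi=1-1/q$. In case ii) put $q=4$, $\varphi(s)=\exp(-1/s^2)$ with $\varphi(0)=0$, and $\chi=1$. In both cases, for $|s|\le1/2$,

$$0\le\varphi''(s)\le C|s|^{q-2},\qquad 0\le\eta(s):=s\varphi'(s)-\varphi(s)\le s\varphi'(s),$$

and $\eta(s)/(s\varphi'(s))\to\chi$ as $s\to0$.

Take weights $w_j>0$ with sum $1$. Put $W=\operatorname{diam}K+5$ and

$$\omega_j=W-\sum_iw_i\|\tau_j-\tau_i\|,\qquad a_j=\frac{\chi}{2\omega_j}\sum_{i\ne j}w_i\frac{\tau_j-\tau_i}{\|\tau_j-\tau_i\|}.$$

Note that $\|a_j\|\le1$. For $x=(t,h)\in G$ define

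$$\varrho_j=\sqrt{\|t-\tau_j-a_jh^2\|^2+|h|^{2q}},\qquad\omega=W-\sum_jw_j(\varrho_j+h^2),\qquad g=\omega\,\varphi(h/\omega).$$

Then $2\le\omega\le W$ and $\omega(\tau_j,0)=\omega_j$.

The function $\varrho_j+h^2$ is the supremum of the convex functions

$$(e,t-\tau_j)+\big(1-(e,a_j)\big)h^2+e_0|h|^q,\qquad\|e\|^2+e_0^2\le1,\quad e_0\ge0.$$

Hence $\omega$ is concave. The perspective function $(h,\omega)\mapsto\omega\varphi(h/\omega)$ is convex and nonincreasing in $\omega$ on $\{|h|\le1,\ \omega\ge2\}$. Therefore $g$ is convex.

For $h\ne0$, termwise differentiation and the bound $\varrho_j\ge|h|^q$ give

$$\nabla\omega=O(1),\qquad\partial_h\omega=O(|h|),\qquad\nabla^2\omega=O(|h|^{-q}).$$

With $s=h/\omega$,

$$\nabla_tg=-\eta(s)\nabla_t\omega,\qquad\partial_hg=\varphi'(s)-\eta(s)\,\partial_h\omega. \tag{5.2}$$

Since $\eta(s)=O(|h|^q)$, there is $L$ with $0\le\nabla^2g\le LI$ for $h\ne0$. Moreover, $g$ is continuously differentiable, with zero gradient on $h=0$. Put $f=g/L$. Integration along segments shows that $T=I-\nabla f$ is nonexpansive.

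By convexity, $h\,\partial_hf\ge f>0$ for $h\ne0$. Thus $N=K\times\{0\}$. In case i) we have $f\ge L^{-1}W^{1-2\nu}|h|^{2\nu}$, which gives (1.5).

*Step 2: the gradient near $(\tau_j,0)$.* Fix $j$ and write $\tau=\tau_j$, $a=a_j$ and $\gamma=\chi w_j/\omega_j>0$. Put

$$e(x)=\frac{t-\tau-ah^2}{\varrho_j}.$$

As $(t,h)\to(\tau,0)$ with $h>0$, dominated convergence gives

$$-\nabla_t\omega=\frac{2\omega_j}{\chi}\,a+w_je(x)+o(1).$$

Substitution in (5.2) yields

$$\nabla_tf=h\,\partial_hf\cdot\big(2a+\gamma e(x)+o(1)\big),\qquad0<\partial_hf\le Ch^{2\nu-1}. \tag{5.3}$$

In case ii) the last bound holds for every $\nu>1$. Given $\kappa$, we then choose $\nu$ so large that $\kappa>(\nu+1)/(2\nu)$.

*Step 3: a cusp that traps the iterates.* Because $\kappa>(\nu+1)/(2\nu)$, we can choose $\theta,\theta'$ with

$$\frac{1-\kappa}{2\nu-2}<\theta,\qquad2\theta<\theta'<\kappa-\frac12. \tag{5.4}$$

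Put $\ell_k=k^{-\theta}$ and $Z_k=\sum_{i\ge k}\alpha_i\xi_i$. The series $\sum i^{\theta'}\alpha_i\xi_i$ converges a.s., so Abel summation gives $Z_k=o(k^{-\theta'})$ a.s. Hence the event

$$\Omega_n=\big\{\|Z_k\|\le k^{-\theta'}\text{ for all }k\ge n\big\}$$

has positive probability for large $n$. In the rest of the proof, $o(\cdot)$ refers to $n\to\infty$, uniformly in $k\ge n$ and on $\Omega_n$.

Start the algorithm at time $n$ from $x=(\tau+4a\ell_n^2,\,2\ell_n)$. Write

$$x_k=(t_k,h_k),\qquad x_k-Z_k=(v_k,u_k),\qquad\zeta_k=v_k-\tau-au_k^2.$$

We claim that if $n$ is large, then on $\Omega_n$, for all $k\ge n$,

$$\ell_k\le u_k\le3\ell_n,\qquad\|\zeta_k\|\le\frac\gamma4u_k^2. \tag{5.5}$$

This holds for $k=n$, since $Z_n=o(\ell_n^2)$. Suppose that it holds for some $k$. Then $Z_k=o(u_k^2)$, so

$$x_k=(\tau,0)+o(1),\qquad h_k=u_k(1+o(1)),\qquad t_k-\tau-ah_k^2=\zeta_k+o(u_k^2). \tag{5.6}$$

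First perform the next step without the projection. It reads

$$(v_{k+1},u_{k+1})=(v_k,u_k)-\alpha_k\nabla f(x_k).$$

By (5.3), the decrement $\Delta_k=u_k-u_{k+1}$ satisfies $0<\Delta_k\le C\alpha_ku_k^{2\nu-1}=o(u_k)$. For large $n$, the function $u\mapsto u-C\alpha_ku^{2\nu-1}$ increases on $[0,1]$. By (5.4), $\alpha_k\ell_k^{2\nu-2}=o(1/k)$. Hence

$$u_{k+1}\ge\ell_k-C\alpha_k\ell_k^{2\nu-1}\ge\ell_{k+1}.$$

This proves the first part of (5.5) for $k+1$.

Next, $u_k^2-u_{k+1}^2=(2+o(1))u_k\Delta_k$. When we insert (5.3) in the definition of $\zeta_{k+1}$, the leading terms containing $a$ cancel:

$$\zeta_{k+1}=\zeta_k-u_k\Delta_k\big(\gamma e(x_k)+o(1)\big).$$

If $\|\zeta_k\|\le\gamma u_k^2/8$, the second part of (5.5) for $k+1$ follows from $\Delta_k=o(u_k)$. Otherwise, (5.6) and $h_k^q=o(u_k^2)$ give $e(x_k)=\zeta_k/\|\zeta_k\|+o(1)$. Since also $u_k\Delta_k=o(\|\zeta_k\|)$,

$$\|\zeta_{k+1}\|\le\|\zeta_k\|-\frac\gamma2u_k\Delta_k\le\frac\gamma4\big(u_k^2-2u_k\Delta_k\big)\le\frac\gamma4u_{k+1}^2.$$

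Thus the unprojected point satisfies (5.5). It lies within $o(1)$ of the interior point $(\tau,0)$ of $G$, so the projection does not change it. The claim is proved.

Almost surely $x_k$ converges to a point of $N$, and so $u_k\to0$. On $\Omega_n$, (5.5) then forces $x_k\to(\tau,0)$. Hence $\pi_n(x,\{(\tau,0)\})>0$, and Theorem 3.2 ii) gives (5.1). $\square$

**Remark 5.2.** Theorem 4.1 also applies to these mappings. If $\{\tau_j\}$ is dense in $K$, then $\pi$ has both a dense set of atoms and an absolutely continuous part with almost everywhere positive density. For the mapping in i), Theorem 4.3 shows that the whole singular part inside $N$ disappears as soon as $\kappa\le(\nu+1)/(2\nu)$.

## REFERENCES

[1] Ya. I. Alber, C. E. Chidume and J. Li, "Stochastic Approximation Method for Fixed Point Problems," *Applied Mathematics*, Vol. 3, 2012.

[2] P. L. Combettes and J.-C. Pesquet, "Stochastic Quasi-Fejér Block-Coordinate Fixed Point Iterations with Random Sweeping," *SIAM Journal on Optimization*, Vol. 25, 2015, pp. 1221-1248.

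[3] M. Bravo and R. Cominetti, "Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds," *SIAM Journal on Control and Optimization*, Vol. 62, 2024, pp. 191-219.

[4] D. Cortild, C. Cartis and J. Peypouquet, "Stochastic Krasnoselskii-Mann Iterations: Convergence without Uniformly Bounded Variance," arXiv:2604.22581, 2026.

[5] R. Tamizholi, S. Chandak and R. Singh, "Optimal Last-Iterate Bounds for Nonexpansive Stochastic Approximation," arXiv:2611.13846, 2026.

[6] R. Pemantle, "When Are Touchpoints Limits for Generalized Pólya Urns?" *Proceedings of the American Mathematical Society*, Vol. 113, 1991, pp. 235-243.

[7] K. Karatapanis, "One-Dimensional System Arising in Stochastic Gradient Descent," arXiv:1802.06760, 2018.

[8] G. Aletti, C. May and P. Secchi, "A Central Limit Theorem, and Related Results, for a Two-Color Randomly Reinforced Urn," *Advances in Applied Probability*, Vol. 41, 2009, pp. 829-844.

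[9] P. Bianchi, W. Hachem and S. Schechtman, "Convergence of Constant Step Stochastic Gradient Descent for Non-Smooth Non-Convex Functions," arXiv:2005.08513, 2020.

[10] S. Wojtowytsch, "Stochastic Gradient Descent with Noise of Machine Learning Type. Part II: Continuous Time Analysis," arXiv:2106.02588, 2021.

[11] M. Arnaudon, A. Thalmaier and F.-Y. Wang, "Harnack Inequality and Heat Kernel Estimates on Manifolds with Curvature Unbounded Below," *Bulletin des Sciences Mathématiques*, Vol. 130, 2006, pp. 223-233.

[12] M. Hairer, J. C. Mattingly and M. Scheutzow, "Asymptotic Coupling and a General Form of Harris' Theorem with Applications to Stochastic Delay Equations," *Probability Theory and Related Fields*, Vol. 149, 2011, pp. 223-259.

[13] H. H. Bauschke and P. L. Combettes, "Convex Analysis and Monotone Operator Theory in Hilbert Spaces," 2nd Edition, Springer, Cham, 2017.

[14] K. L. Chung, "On a Stochastic Approximation Method," *Annals of Mathematical Statistics*, Vol. 25, 1954, pp. 463-483.

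[15] V. I. Bogachev, "Gaussian Measures," American Mathematical Society, Providence, 1998.

[16] S. M. Robinson, "Some Continuity Properties of Polyhedral Multifunctions," *Mathematical Programming Study*, Vol. 14, 1981, pp. 206-214.
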